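# On the Number of Checkpoints Needed to Recover from Silent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A silent error is detected some time after it strikes, so recent checkpoints may be corrupted and older ones must be kept. We determine how many to keep, and which ones, assuming that valid checkpoints can be identified upon detection. We consider two objectives.

(i) For periodic checkpoints, every rollback must be at most $\rho$ times longer than with unlimited storage. For each integer $\rho\ge2$ and each number $k$ of storage slots, we find exactly the longest job for which this is possible. Its number of periods satisfies $N_k=N_{k-1}+(\rho-1)N_{k-2}+\rho$.

(ii) For Exponential errors, the expected waste must be within a factor $1+\varepsilon$ of the optimum with unlimited storage, for every independent latency of finite mean. Let $n$ be the mean time between errors divided by Young's period, and let downtime and recovery take $O(1)$ such periods. As $n\to\infty$, we prove that $(c(\varepsilon)+o(1))\ln n$ slots are necessary and sufficient for randomized strategies, with an explicit function $c$.

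In the second setting, we also compute a near-optimal strategy for any given latency distribution. It uses $\delta\ln n$ extra slots, for any fixed $\delta>0$ and large $n$, and is found in time polynomial in $n$.

## 1. Introduction

Checkpoint and rollback recovery is the standard protection for long computations. Against fail-stop failures, one stored checkpoint is enough. The only decision is the period, which is given to first order by the formula of Young and Daly [1, 2]. Silent errors add a second decision. They are noticed after a latency, and all checkpoints taken in the meantime are corrupted. Several checkpoints must be stored, each as large as the application state, and one of them must be discarded whenever storage is full.

Our starting point is the paper of Aupy, Benoit, Hérault, Robert, Vivien and Zaidouni [3], who analyze the model of Lu, Zheng and Chien [4]. With unlimited storage and Exponential errors, they show that the optimal period is unaffected by the latency. With $k$ slots, they keep the $k$ most recent checkpoints and lengthen the period until the risk of having no valid checkpoint is acceptable. They leave open the study of strategies that keep older, non-consecutive checkpoints.

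Thinning out old checkpoints geometrically is a familiar technique, which gives logarithmic storage [5, 6, 7]. It does not tell us what the best strategy can achieve. The difficulty is that checkpoints can be deleted but never moved, so the best set to hold now may be incompatible with the best set to hold later. We prove matching upper and lower bounds for two objectives.

The first contribution concerns the length of each individual rollback, and involves no probabilistic assumption. For periodic checkpoints and every integer ratio $\rho\ge2$, we give a schedule that is exactly optimal for all job lengths at once (Theorem 1). For $\rho=2$, it is governed by the Fibonacci numbers.

The second contribution concerns the expected waste, which is the objective of [3]. For Exponential errors, and with downtime and recovery of at most a constant number of Young periods, we determine asymptotically the storage needed to stay within a factor $1+\varepsilon$ of unlimited storage, for every $\varepsilon>0$ (Theorem 2). Our randomized strategy does not know the latency distribution, whereas the lower bound applies even to strategies that do. The insensitivity to latency found in [3] therefore survives bounded storage in a worst-case sense. We also approximate the optimal strategy for each given distribution, with a small logarithmic number of extra slots (Theorem 3).

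Section 2 presents the model. Sections 3 and 4 treat the two objectives, and Section 5 gives numerical values. We review related work in Section 6 and conclude in Section 7.

## 2. The multiple checkpointing model with bounded storage

### 2.1. Schedules

Let $C$, $D$ and $R$ be the durations of a checkpoint, a downtime and a recovery. An execution is a sequence of *cycles*. A cycle starts at time $0$ from a valid checkpoint, also called $0$. Its first error strikes at some time $s$ and is detected at some time $t\ge s$. As in the first model of [3], we then learn which stored checkpoints are valid, namely those completed by time $s$. After a downtime and a recovery, both assumed error-free, the next cycle starts from the latest of them.

We identify a checkpoint with its completion time $x$. It is stored during an interval $[x,d_x)$, and its *age* at time $t$ is $t-x$. A *schedule* specifies the checkpoints, which are at least $C$ apart, and their deletion times. Let $S_t$ be the set stored at time $t$. The schedule *uses $k$ slots* if $|S_t|\le k$ for all $t$. A checkpoint that is still being written is not counted.

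Checkpoint $0$ occupies a slot and is never deleted, so irrecoverable failures cannot occur. Any strategy can be given this property with one more slot. Define
$$\pi(s,t)=\max\,(S_t\cap[0,s]),\qquad \Delta(s,t)=s-\pi(s,t).$$
The rollback has length $t-\pi(s,t)$, of which $\Delta(s,t)$ precedes the error. We write $\{s\}=s-\lfloor s\rfloor$.

### 2.2. Waste

Here and in Section 4, the error time $X_e$ is Exponential with mean $\mu_e$. The latency $X_d$ is independent of $X_e$, and has an arbitrary distribution $F$ with finite mean $\mu_d$. These variables are drawn afresh in each cycle.

Nothing is observed during a cycle until it ends. Hence a *strategy* is a possibly random schedule, independent of $X_e$ and $X_d$. Slot limits must hold for every realization. Its *loss* is
$$\ell=\mathbb E\big[\Delta+C\cdot\#\{\text{checkpoints taken in }(0,\pi]\}\big],$$
where $\Delta$ and $\pi$ are evaluated at $(X_e,X_e+X_d)$. A cycle saves $\mu_e-\ell$ units of work on average. The long-run fraction of wasted time is therefore
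$$\mathrm{Waste}=\frac{\mu_d+D+R+\ell}{\mu_d+D+R+\mu_e}.\tag{1}$$
The denominator does not depend on the strategy. Our lower bounds on $\ell$ hold for every schedule, so they also cover strategies that adapt to previous cycles.

Let $\mathrm{Waste}_k(F)$ be the infimum of (1) with $k$ slots, and $\mathrm{Waste}_\infty(F)$ the infimum with unlimited storage. When studying the waste, we take Young's period $\sqrt{2C\mu_e}$ as the time unit. Then
$$\mu_e=n,\qquad C=\frac1{2n},\qquad\text{where } n=\sqrt{\mu_e/(2C)}.$$
We need the following form of Young's result.

**Proposition 1.** *For every schedule and every fixed value of the latency, $\ell\ge n/(n+1)$. If $n\ge1$, checkpointing at all integer times and deleting nothing gives $\ell\le1$.*

*Proof.* Deletions cannot increase the saved work. Let $0=x_0<x_1<\cdots$ be the checkpoints, and let $g_i=x_i-x_{i-1}$. The expected saved work is at most
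$$\sum_i(g_i-C)e^{-x_i/n}=\sum_i\frac{g_i-C}{e^{g_i/n}-1}\big(e^{-x_{i-1}/n}-e^{-x_i/n}\big)\le\sup_{g\ge C}\frac{g-C}{e^{g/n}-1}.$$
Since $e^u-1\ge u+u^2/2$, the last fraction is at most
$$n-\frac{g+1/g}{2+g/n}\le n-\frac n{n+1}.$$
For the second claim, $\mathbb E\{X_e\}\le1/2$ because $X_e$ has a decreasing density, and $C\,\mathbb E\lfloor X_e\rfloor\le1/2$. ∎

## 3. Bounding every rollback

In this section, checkpoints are periodic and the period, which is arbitrary, is the time unit. With unlimited storage, the rollback has length $t-\lfloor s\rfloor$. A schedule is *$\rho$-competitive for $N$ periods* if
$$t-\pi(s,t)\le\rho\,(t-\lfloor s\rfloor)\qquad\text{for all }0\le s\le t<N.\tag{2}$$
If storage is frozen at the end of the job, (2) remains true for later detections. The schedule is restarted after each recovery.

**Theorem 1.** *Let $\rho\ge2$ be an integer, and define*
$$N_0=0,\qquad N_1=1,\qquad N_k=N_{k-1}+(\rho-1)N_{k-2}+\rho.$$
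*A $\rho$-competitive schedule for $N$ periods with $k$ slots exists if and only if $N\le N_k$. Moreover, a single infinite schedule is $\rho$-competitive and, for every $k$, uses at most $k$ slots before time $N_k$.*

The optimal number of slots is thus $\log_\gamma N+O(1)$, with $\gamma=(1+\sqrt{4\rho-3})/2$. For $\rho=2$, the values $N_k+2=2,3,5,8,13,\dots$ are Fibonacci numbers.

For the proof, set $m=\rho-1$, $N_{-1}=-1$ and $w_j=N_j-N_{j-1}$. Then $w_0=w_1=1$ and
$$w_j=1+m(N_{j-2}+1)\quad(j\ge1),\qquad w_j=w_{j-1}+m\,w_{j-2}\quad(j\ge2).\tag{3}$$

### 3.1. No schedule lasts longer

**Proposition 2.** *If a schedule with $k$ slots is $\rho$-competitive for $N$ periods, then $N\le N_k$.*

*Proof.* Postponing each deletion to the next integer time does not increase the number of slots. We may therefore assume that $S_t$ changes only at integer times. Taking $s=t$ in (2) shows that $t\in S_t$ for each integer $t<N$. As $0\in S_t$ too, the claim holds for $k\le1$.

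We use induction for $k\ge2$, and may assume $N\ge2$. Let $y$ be the smallest positive element of $S_{N-1}$. It is stored throughout $[y,N)$. Hence the checkpoints from $y$ onwards form a $\rho$-competitive schedule with origin $y$. This schedule uses at most $k-1$ slots, so
$$N-y\le N_{k-1}.$$

Let $d\ge y$ be the first integer time at which no checkpoint of $(0,y)$ is stored. During $[y,d)$, at least two slots hold checkpoints older than $y$. The schedule with origin $y$ then has at most $k-2$ slots, so
$$d-y\le N_{k-2}.$$

Finally, $\pi(y-1,d)=0$, and (2) gives $y-1\le m(d-y+1)$. By (3), $y\le w_k$. Thus $N\le N_{k-1}+w_k=N_k$. ∎

### 3.2. The optimal schedule

A *block* of order $0$ or $1$ is a single period. A block of order $j\ge2$ consists of a *leading* block of order $j-1$, followed by $m$ *trailing* blocks of order $j-2$. Its length is $w_j$. The blocks of orders $1,2,\dots$ that start at $0$ extend one another, and they decompose the whole time axis.

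Each positive integer $z$ is the left end of exactly one trailing block. We call this the *own block* of $z$. The deletion rule is:

> If the own block of $z$ has order $i$, delete $z$ exactly $N_i$ periods after this block ends.

For $\rho=2$, checkpoints $1,2,\dots,8$ are deleted at times $2,4,8,5,14,7,9,24$.

**Proposition 3.** *This schedule is $\rho$-competitive, and $|S_t|=\#\{i\ge0:N_i\le t\}$ for all $t\ge0$.*

*Proof.* We first bound the rollback. The own block of $z$ is a trailing block of some block, whose left end we call the *parent* of $z$. Either the parent is $0$, or its own block contains that of $z$.

Fix $s\le t$. If $\lfloor s\rfloor\in S_t$, then (2) is clear. Otherwise, follow parents from $\lfloor s\rfloor$ until reaching a deleted checkpoint $z$ whose parent $x$ is stored. Let $j-2$ be the order of the own block of $z$. This block contains $[\lfloor s\rfloor,\lfloor s\rfloor+1)$, and $z$ has been deleted, so $t-\lfloor s\rfloor\ge N_{j-2}+1$. Also, $s$ lies in a block of order $j$ that starts at $x$. By (3),
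$$\lfloor s\rfloor-x\le w_j-1=m(N_{j-2}+1)\le m(t-\lfloor s\rfloor),$$
which proves (2).

We now count slots. For real $t$, let $\nu_j(t)=\#\{0\le i\le j:N_i\le t\}$, with $\nu_{-1}=0$. Place a block of order $j$ on $[0,w_j]$, and let $I_j(t)$ be the number of its interior checkpoints stored at time $t$. We claim that
$$I_j(t)=\nu_j(t)-\mathbf 1_{t\ge0}-\nu_{j-1}(t-w_j).\tag{4}$$
Both sides vanish for $j\le1$.

Suppose that (4) holds for order $i$. The left end of a trailing block of order $i$ is stored for $w_i+N_i$ periods. Together with its left end, such a block placed at $0$ therefore contributes $\nu_i(t)-\nu_i(t-w_i)$. The contributions of consecutive trailing blocks telescope. For $j\ge2$, this gives
$$\begin{aligned}I_j(t)&=I_{j-1}(t)+\nu_{j-2}(t-w_{j-1})-\nu_{j-2}(t-w_j)\\&=\nu_{j-1}(t)-\mathbf 1_{t\ge0}-\nu_{j-2}(t-w_j).\end{aligned}$$
This equals (4), because $t\ge N_j$ if and only if $t-w_j\ge N_{j-1}$.

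For $0\le t<w_j$, we obtain $|S_t|=1+I_j(t)=\nu_j(t)$. Letting $j$ grow gives the count. ∎

Propositions 2 and 3 prove Theorem 1.

## 4. Bounding the expected waste

We return to the model and time unit of Section 2.2. Checkpoints need not be periodic. For $0<p<1$, write $q=1-p$ and $H(p)=-p\ln p-q\ln q$. Define
$$c(\varepsilon)=\min_{0<p<1}\ \frac{q}{H(p)\,\big(1-e^{-\varepsilon H(p)/p}\big)}.\tag{5}$$

**Theorem 2.** *Fix $\varepsilon,\delta>0$. The following statements hold for all sufficiently large $n$.*

1. *There is a randomized strategy with at most $(c(\varepsilon)+\delta)\ln n$ slots whose waste is at most $(1+\varepsilon)\,\mathrm{Waste}_\infty(F)$, simultaneously for all distributions $F$ of finite mean.*
2. *Assume $D+R=O(1)$. There is a distribution $F$, of mean $\ln(1+n)$, for which every strategy with at most $(c(\varepsilon)-\delta)\ln n$ slots has waste greater than $(1+\varepsilon)\,\mathrm{Waste}_\infty(F)$.*

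Both bounds view a deletion as the merging of two adjacent intervals, of relative lengths $p$ and $q$. Merging unit intervals up to length about $n$ requires an entropy of about $\ln n$ per unit of time. Formula (5) is the least storage per unit of entropy when the loss per unit of entropy is $\varepsilon$.

### 4.1. The trade-off function

**Proposition 4.** *The minimum in (5) is attained, and $c$ is convex and strictly decreasing on $(0,\infty)$.*

*Proof.* The expression in (5) is at least $q/H$ and at least $pq/(\varepsilon H^2)$. It therefore tends to infinity at both ends of $(0,1)$, and the minimum is attained. The expression strictly decreases with $\varepsilon$, hence so does $c$.

Put $v=\ln(p/H)$ and $\omega=\ln(q/H)$. Differentiation gives
$$\frac{dv}{dp}=\frac{-\ln q}{pH}>0,\qquad \frac{d\omega}{dv}=-\frac{(-\ln p)/(1-p)}{(-\ln q)/(1-q)}.$$
The function $(-\ln x)/(1-x)$ decreases on $(0,1)$, so $\omega$ is a convex function of $v\in\mathbb R$. The function $\chi(u)=-\ln(1-\exp(-e^u))$ is also convex, since $\chi'(u)=-e^u/(\exp(e^u)-1)$ increases. Therefore
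$$f(u):=\ln c(e^u)=\min_v\,[\omega(v)+\chi(u-v)]$$
is convex. As $f$ decreases and $\ln$ is concave, $c(\varepsilon)=\exp f(\ln\varepsilon)$ is convex. ∎

### 4.2. Lower bound

Let $Q=\lfloor n/\ln n\rfloor$. A *pattern* has checkpoints $0,1,\dots,Q$. Its two ends are never deleted. Each interior checkpoint $z$ has a deletion time $d_z\ge z+1$, which is an integer or infinite. For a set $I$ of latencies, the cost of a pattern is
$$\mathrm{Cost}_I=\frac1Q\int_0^Q\mathbb E\big[\Delta(s,s+X_d);\,X_d\in I\big]\,ds.$$

**Proposition 5.** *For every schedule with $k$ slots, there is a pattern that never stores more than $k+1$ interior checkpoints and satisfies*
$$\mathrm{Cost}_I\le e^{Q/n}\,\mathbb E\big[\Delta(X_e,X_e+X_d);\,X_d\in I\big]+\mathbb P(X_d\in I),$$
*where the expectation refers to the given schedule.*

*Proof.* Cut time into windows of length $Q$. Within each window, the density of $X_e$ varies by a factor $e^{Q/n}$. Hence, in some window, the uniform average of $\mathbb E[\Delta(s,s+X_d);X_d\in I]$ is at most $e^{Q/n}$ times the expectation in the statement. Translate this window to $[0,Q)$.

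Let $d_z$ be the first integer time, at least $z+1$, at which the schedule stores no checkpoint of $[z,z+1)$. At an integer time $t$, each stored interior checkpoint $z<t$ of the pattern corresponds to a distinct element of $S_t$. This gives the bound $k+1$. If the schedule recovers from $x$, then the pattern stores $\max(\lfloor x\rfloor,0)$. Thus $\Delta$ increases by at most $1$. ∎

Perform the deletions of a pattern in chronological order, breaking ties arbitrarily. When $z$ is deleted, let $x_z<z<y_z$ be its neighbors among the points of $\{0,\dots,Q\}$ not yet deleted. We have $y_z\le d_z$: either $d_z\ge Q$, or the point $d_z$ has not yet been deleted.

This deletion increases $\Delta(s,\cdot)$ by $z-x_z$ for $s\in[z,y_z)$, and changes nothing else. Therefore
$$\mathrm{Cost}_I=\frac{\mathbb P(X_d\in I)}2+\frac1Q\sum_{z:\,d_z<\infty}(z-x_z)\int_z^{y_z}\mathbb P(X_d\in I,\ X_d\ge d_z-s)\,ds.\tag{6}$$

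*Proof of Theorem 2(2).* Let $X_d$ take values in $[0,n]$, with $\mathbb P(X_d\ge a)=1/(1+a)$ on this interval. Then $\mu_d=\ln(1+n)$. Take a schedule with $k\le(c(\varepsilon)-\delta)\ln n$ slots, and apply Proposition 5 with $I=[0,\infty)$.

The sums below range over the checkpoints $z$ with $d_z\le Q$. For each of them, put
$$g=y_z-x_z,\qquad p=\frac{z-x_z}g,\qquad b=\frac{1+d_z-y_z}g>0,$$
$$E_z=gH(p),\qquad \varepsilon_z=\frac{p\ln(1+q/b)}{H(p)}.$$
We establish three inequalities.

*Loss.* The term of $z$ in the sum of (6) is $pg\ln(1+q/b)=E_z\varepsilon_z$. Hence
$$\sum E_z\varepsilon_z\le Q\cdot\mathrm{Cost}_I.$$

*Storage.* By (5),
$$1+d_z-z=g(q+b)=\frac{gq}{1-e^{-\varepsilon_zH(p)/p}}\ge E_z\,c(\varepsilon_z).$$
The lifetimes $d_z-z$ add up to at most $(k+1)Q$. Hence
$$\sum E_z\,c(\varepsilon_z)\le(k+2)Q.$$

*Entropy.* We have $E_z=g\ln g-pg\ln(pg)-qg\ln(qg)$. The sum of these terms telescopes to $\sum_iG_i\ln G_i$, where the $G_i$ are the lengths of the gaps remaining at time $Q$. There are at most $k+2$ gaps, of total length $Q$. By convexity,
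$$\sum E_z\ge Q\ln\frac Q{k+2}.$$

By Proposition 4, there is $\eta>0$, depending only on $\varepsilon$, such that $c(u)+\eta u\ge c(\varepsilon)+\eta\varepsilon$ for all $u>0$. The three inequalities give
$$k+2+\eta\,\mathrm{Cost}_I\ge(c(\varepsilon)+\eta\varepsilon)\ln\frac Q{k+2}=(c(\varepsilon)+\eta\varepsilon-o(1))\ln n.$$
Proposition 5 then yields $\ell\ge(\varepsilon+\delta/\eta-o(1))\ln n$, uniformly over schedules. By (1) and Proposition 1,
$$\frac{\mathrm{Waste}}{\mathrm{Waste}_\infty(F)}\ge\frac{\mu_d+\ell}{\mu_d+O(1)}\ge1+\varepsilon+\frac\delta\eta-o(1).\qquad∎$$

### 4.3. Matching the bound with average storage

We first relax the storage constraint. A *stationary schedule* is a random, locally finite family of checkpoints on the whole real line, with deletion times, whose distribution is invariant under translations. It is an auxiliary object: it has no permanent checkpoint and no spacing constraint. Its *mean storage* and its *profile* are
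$$\sigma=\mathbb E|S_t|,\qquad \phi(a)=\mathbb E\,\Delta(s,s+a).$$
They do not depend on $t$ or $s$, and $\phi$ is nondecreasing. We set $\Delta=\infty$ when no valid checkpoint is stored.

**Proposition 6.** *Fix $\varepsilon>0$. For every $N\ge1$, there is a stationary schedule with $\sigma\le c(\varepsilon)\ln N+O(1)$ and $\phi(a)\le1+\varepsilon a$ for all $a\le N$.*

*Proof.* Let $p$ attain the minimum in (5). Write $H=H(p)$ and $b=q/(e^{\varepsilon H/p}-1)$, so that
$$\frac{p\ln(1+q/b)}H=\varepsilon,\qquad\frac{q+b}H=c(\varepsilon).$$
Let $\xi$ equal $\ln(1/p)$ with probability $p$, and $\ln(1/q)$ with probability $q$. Its mean is $H$. Draw $U\ge0$ with density $\mathbb P(\xi>u)/H$. Set $G_0=N/\min(p,q)$ and $G=G_0e^{-U}\ge N$.

Tile the line with intervals of length $G$, using a uniformly random shift. Store the left end of each tile for a duration $G+N$. Then recursively split every interval $[x,x+g)$ with $g\ge1$ by placing a checkpoint at $x+pg$. Delete this checkpoint at time $x+g+bg$.

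The intervals containing a fixed point have lengths $G_0\exp(-U-\xi_1-\dots-\xi_i)$ for $i=0,1,\dots$, where the $\xi_i$ are independent copies of $\xi$. The variable $U$ has the equilibrium delay distribution of this renewal process, whose renewal measure is therefore exactly $du/H$ [8, Chapter XI]. So the mean number of these intervals with length in $dg$ is $dg/(Hg)$, for $1\le g\le G_0$. By translation invariance, the mean number of split intervals with length in $dg$ and right end in $dy$ is
$$\frac{dg\,dy}{Hg^2},\qquad1\le g\le G_0.\tag{7}$$

A split point is stored for a duration $(q+b)g$, and the tile ends take at most two slots. Hence
$$\sigma\le2+\int_1^{G_0}(q+b)g\,\frac{dg}{Hg^2}=c(\varepsilon)\ln N+O(1).$$

Now fix $s$ and $a\le N$. The split point of an interval is deleted after all other split points inside that interval. Consider the largest interval containing $s$ whose split point is deleted by time $s+a$. If there is none, take the unsplit interval containing $s$. Its left end is still stored, since it is either the left end of the tile or the split point of a larger interval containing $s$.

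It follows that $\Delta(s,s+a)\le1+\sum pg$, where the sum is over the intervals that contain $s$ in their right part and whose split point is deleted. For an interval with right end $s+\theta g$, these conditions read $0<\theta\le q$ and $(\theta+b)g\le a$. By (7),
$$\phi(a)\le1+\frac pH\int_0^q\frac a{\theta+b}\,d\theta=1+\varepsilon a.\qquad∎$$

### 4.4. From average storage to a fixed number of slots

The schedule above may at times store many more checkpoints than its mean. We now remove these peaks, for an arbitrary stationary schedule. Each range of latencies is served by an independent copy of the schedule, so that total storage concentrates around its mean. A sparse fallback covers the rare overflows.

**Proposition 7.** *Fix $\kappa>0$ and $\delta\in(0,1)$, and let $N$ be a sufficiently large integer. For every stationary schedule with $\sigma\le\kappa\ln N$, there is a random schedule with checkpoints $0,1,\dots,N$ that always uses at most $\sigma+\delta\ln N$ slots. For $0\le s\le t\le N$ and $a=t-s$, it satisfies*
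$$\mathbb E\,\Delta(s,t)\le\{s\}+\phi(a)+\delta a,\qquad\text{and }\ \Delta(s,t)=\{s\}\ \text{ if }a\le1/\delta.$$

*Proof.* Choose an integer $r\ge2/\delta$ with $2/\ln r\le\delta/4$. Then choose an integer $M\ge2$ such that $(r+1)/(M\ln r)\le\delta/4$ and $2\kappa/M\le\delta/4$.

For an offset $J\in\{1,\dots,M\}$, let $h_j=r^{J+jM}$ and $u_j=h_j/r$, for $j\ge0$. Any age belongs to $\bigcup_j[h_j,r^2h_j)$ for at most two offsets. We fix $J$ so that the mean number of stored checkpoints with age in this union is at most $2\sigma/M$. *Band* $j$ is the range of latencies $[h_j,h_{j+1})$. We use the $L$ bands with $h_j\le N$, where $L=\ln N/(M\ln r)+O(1)$.

*Fallback.* Store $0$, the $r^M+1$ most recent integers, and the two most recent multiples of each power $r^i\le N$. Negative points are ignored. This takes at most $(\delta/4)\ln N+O(1)$ slots. It gives $\Delta(s,t)=\{s\}$ for $a<h_0$, and in particular for $a\le1/\delta$.

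For $a\ge1$, choose $r^i\in[a,ra)$. The second most recent multiple of $r^i$ has age in $[r^i,2r^i)$. Using this point, or $0$ if it is negative, we always have
$$t-\pi(s,t)<2ra.\tag{8}$$

*Requests.* Give each band an independent copy of the stationary schedule. For each checkpoint $x$ of its copy, band $j$ requests the point $u_j\lfloor x/u_j\rfloor$. The request starts at that point's time. It ends at $\min(d_x,\,x+2rh_{j+1})$, rounded up to a multiple of $u_j$.

Let $Z_j(t)$ be the number of distinct points requested by band $j$ at time $t$. It is constant between consecutive multiples of $u_j$, and is at most $B=2r^{M+2}+1$.

Let $t$ be a multiple of $u_j$. Checkpoints $x>t-h_j$ account for at most $r+1$ requested points. Every other request comes from a checkpoint that the copy stores at time $t$, with age in $[h_j,2rh_{j+1})$. Since $2r\le r^2$, the choice of $J$ gives, for all $t$,
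$$\sum_j\mathbb E Z_j(t)\le K_0:=L(r+1)+\sigma(1+2/M).$$

*Admission.* Let $K=K_0+L^{2/3}$. Band $j$ is *blocked* at time $t$ if $\sum_{i>j}Z_i(t)>K$. A request for a point of $[0,N]$ is honored from its start until it ends or its band is blocked, and is never resumed. A checkpoint is kept as long as the fallback or an honored request needs it. This defines a schedule, because each of these needs is an interval starting when the checkpoint is taken.

If $j$ is the lowest unblocked band at time $t$, the honored requests occupy at most $Z_j(t)+K\le B+K$ slots. Including the fallback, the total is at most $\sigma+(3\delta/4+o(1))\ln N$.

*Rollback.* Let $a$ belong to band $j$. Consider the time window $[t-2rh_{j+1}-u_j,\ t]$. The sum $\sum_{i>j}Z_i$ is constant between consecutive multiples of $u_{j+1}$, and the window meets at most $2r^2+2$ such intervals. At any fixed time, this sum has mean at most $K_0$ and, by independence, variance at most $LB^2$. By Chebyshev's inequality, band $j$ is blocked somewhere in the window with probability at most
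$$\zeta=(2r^2+2)B^2L^{-1/3}=o(1).$$

Suppose that it is not blocked in the window, and let $x$ be the recovery point of copy $j$ for $(s,t)$. If $x$ does not exist or $t-x\ge2ra$, the fallback does at least as well, by (8). Otherwise, the request for $u_j\lfloor x/u_j\rfloor$ starts within the window and ends after $t$. That point is therefore stored, unless it is negative, in which case $0$ is better. Thus $\Delta(s,t)\le s-x+u_j$, and $u_j\le a/r$.

Using (8) when the band is blocked, we obtain
$$\mathbb E\,\Delta(s,t)\le\phi(a)+a/r+2ra\zeta\le\phi(a)+\delta a$$
for large $N$. ∎

*Proof of Theorem 2(1).* Let $N=\lceil2n\ln n\rceil$, and let $\delta'>0$ be small. Apply Proposition 6 with $\varepsilon-2\delta'$, and then Proposition 7 with $\delta'$. Freeze the storage at time $N$. Since $c$ is continuous and $\ln N\sim\ln n$, a small enough $\delta'$ gives at most $(c(\varepsilon)+\delta)\ln n$ slots.

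For $s+a\le N$, we have
$$\mathbb E\,\Delta(s,s+a)\le\{s\}+\varepsilon a.$$
This is immediate for $a\le1/\delta'$. Otherwise, the additive $1$ of Proposition 6 is at most $\delta'a$. Freezing extends the bound to all $a$, for $s\le N$.

Errors after time $N$ contribute at most $\mathbb E[X_e;X_e>N]=(N+n)e^{-N/n}=o(1)$ to the expectation of $\Delta$. As in Proposition 1, checkpoint costs and the term $\{s\}$ contribute at most $1$. Thus $\ell\le1+\varepsilon\mu_d+o(1)$, uniformly in $F$. For large $n$,
$$\mu_d+D+R+\ell\le(1+\varepsilon)\Big(\mu_d+D+R+\frac n{n+1}\Big).$$
Equation (1) and Proposition 1 conclude the proof. ∎

### 4.5. With a known latency distribution

A particular distribution may need less storage than the worst one. The same tools give an algorithm for this case.

**Theorem 3.** *Fix $\delta\in(0,1)$, and let $n$ be sufficiently large in terms of $\delta$. For every $k\ge1$ and every $F$ of finite mean, one can compute a randomized strategy with at most $k+\delta\ln n$ slots and waste at most $(1+\delta)\,\mathrm{Waste}_k(F)$. The computation uses a number of arithmetic operations, and of evaluations of $F$ and its integral, that is polynomial in $n$.*

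*Proof.* If $k\ge(c(\delta)+1)\ln n$, use Theorem 2(1). Otherwise, set $\delta'=\delta/4$, $A=\lfloor Q/\ln n\rfloor$ and $I=(1/\delta',A]$.

*Computing a pattern.* We minimize $\mathrm{Cost}_I$ over the patterns with
$$d_z\le Q+A\ \text{ for all interior } z,\qquad \sum_z(d_z-z)\le(k+1)(Q+A).$$
Let $V(x,y,\tau,\lambda)$ be the least contribution to the sum in (6) of the points strictly between $x$ and $y$. These points must be deleted before $x$ and $y$, by time $\tau$, and with total lifetime at most $\lambda$. We have $V(x,x+1,\tau,\lambda)=0$. Branching on the last point $z$ deleted and on its deletion time $d$ gives
$$V(x,y,\tau,\lambda)=\min\Big[(z-x)\int_z^y\mathbb P(X_d\in I,\,X_d\ge d-s)\,ds+V(x,z,d,\lambda_1)+V(z,y,d,\lambda_2)\Big].$$
The minimum is over nonnegative integers with $x<z<y\le d\le\tau$ and $\lambda_1+\lambda_2+d-z\le\lambda$. An empty minimum is infinite. All indices are polynomially bounded in $n$. Let $\Gamma$ be the optimal cost.

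Capping deletion times at $Q+A$ does not change $\mathrm{Cost}_I$, and it makes the pattern of Proposition 5 feasible. Consider any schedule with $k$ slots and loss $\ell$. Proposition 1 gives
$$\ell\ge\mathbb E[\Delta;X_d\in I]+\frac n{n+1}\,\mathbb P(X_d\notin I).$$
Combining this with Proposition 5 and with $\mathbb P(X_d\in I)\le\delta'\mu_d$, we get
$$1+\Gamma\le(1+o(1))\,\ell+2\delta'\mu_d.\tag{9}$$

*Building the strategy.* Repeat the optimal pattern with period $Q$ and a uniformly random shift. Store the left end of each repetition for a duration $Q+A$. This stationary schedule satisfies
$$\sigma\le(k+2)(1+A/Q)=k+O(1),\qquad\mathbb E[\phi(X_d);X_d\in I]=\Gamma.$$
Apply Proposition 7 with $\delta'$ and $N=\lceil2n\ln n\rceil$.

In addition, for each power of two in $(\delta'A/2,N]$, store its $\lceil2/\delta'\rceil+1$ most recent multiples. This takes $O(\ln\ln n)$ slots, so the total is at most $k+\delta\ln n$. Freeze the storage at time $N$.

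For $s\le N$ and $a>A$, we now have $\Delta(s,s+a)\le\delta'a$. If $\delta'a>N$, checkpoint $0$ suffices. Otherwise, take the power of two in $(\delta'a/2,\delta'a]$. Its last multiple not exceeding $s$ is still stored.

As in the proof of Theorem 2(1), the loss $\ell'$ of this strategy is at most $1+\Gamma+\delta'\mu_d+o(1)$. By (9) and Proposition 1,
$$\ell'\le(1+o(1))\,\ell+3\delta'\mu_d,$$
uniformly in $F$ and $k$. Equation (1) gives the result. ∎

## 5. Evaluation

### 5.1. Guarantee on every rollback

The following table gives $N_k$, the exact maximum number of periods that $k$ slots can protect.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho=2$ | 6 | 11 | 19 | 32 | 53 | 87 | 142 | 231 | 375 | 608 |
| $\rho=3$ | 9 | 20 | 41 | 84 | 169 | 340 | 681 | 1364 | 2729 | 5460 |
| $\rho=4$ | 12 | 31 | 71 | 168 | 385 | 893 | 2052 | 4735 | 10895 | 25104 |

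Consider the scenarios of [3], with $\mu_e=8.76$ hours and ten days of work. For $C=600$ s, Young's period is about $6152$ s, and the job has $156$ periods. Ratios $2$, $3$ and $4$ require exactly $10$, $7$ and $6$ slots. For $C=60$ s, the job has $459$ periods, and these ratios require $12$, $9$ and $8$ slots. This is more than the three slots used in [3]. In exchange, the guarantee holds for every latency and there is no risk of irrecoverable failure.

### 5.2. Guarantee on the expected waste

The next table gives rounded values of the leading constants in Theorems 1 and 2.

| Ratio $1+\varepsilon$ or $\rho$ | 1.1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Expected waste: slots per $\ln n$ | 5.56 | 1.38 | 0.84 | 0.56 | 0.46 |
| Every rollback: slots per $\ln N$ | – | – | 2.08 | 1.44 | 1.20 |

The values for the expected waste are asymptotic. The lower-order terms in Proposition 7 are large, so they should not be read as slot counts for current platforms.

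For comparison, suppose that we keep checkpoint $0$ and the last $k$ checkpoints, with period $T$ and $D+R=O(1)$. A bounded waste ratio at zero latency forces $T=O(1)$. With latency $kT$, every cycle is entirely lost, whereas unlimited storage has waste $O(k/n)$. This policy therefore needs $\Omega(n)$ slots to achieve a bounded ratio for all latencies.

## 6. Related work

### 6.1. Checkpointing with silent errors

Lu, Zheng and Chien [4] introduced the latency model and studied how many checkpoint versions give acceptable error coverage. Aupy et al. [3] established the optimal period with unlimited storage and analyzed the risk of keeping the last $k$ checkpoints. They also introduced a second model, in which errors are found by explicit verifications. This model was developed in [9, 10], among others. A guaranteed verification bounds the rollback and allows all earlier checkpoints to be discarded. Our results concern the case where no such verification is run.

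### 6.2. Retention of checkpoints

Keeping past states at a spacing proportional to their age is an established idea. It appears in reverse debugging [5], in sliding-window summaries [6] and in stream curation [7]. In particular, the recency-proportional policy of Moreno, Rodriguez Papa and Dolson [7] achieves relative gaps $\varepsilon$ with $O(\varepsilon^{-1}\log N)$ items, using powers of two. The logarithmic order of our upper bounds is thus known, and our fallbacks are instances of this idea. To our knowledge, the exact optimum of Theorem 1, the trade-off (5) and the conversion of Proposition 7 are new.

In online checkpointing [11, 12, 13], the goal is to keep $k$ checkpoints evenly spread over the whole past. Bringmann et al. [12] achieved discrepancy $\ln4+o(1)$ when $k$ is a power of two. Bar-On et al. [13], who also discuss backups corrupted by undetected attacks, proved that $\ln4$ is asymptotically optimal for all $k$. These works compare gaps with the total elapsed time. We compare them with the latency, which leads to different schedules and bounds. Griewank's binomial checkpointing [14] gives a storage trade-off for another task, the reversal of a whole computation.

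Two of our tools are classical. The telescoping entropy identity underlies lower bounds for alphabetic codes [15], and splitting intervals in a fixed proportion goes back to Kakutani [16].

## 7. Conclusion

We have studied which checkpoints to keep when silent errors are detected late and valid checkpoints can be identified upon detection. For periodic checkpoints and any integer ratio $\rho\ge2$ on individual rollbacks, a recursive schedule is exactly optimal for every number of slots. For Exponential errors, with downtime and recovery of $O(1)$ Young periods, the asymptotic storage needed for a waste ratio $1+\varepsilon$ is $c(\varepsilon)\ln n$. This amount is reached with Young's period and without knowing the latency distribution, and some distribution requires it even when it is known.

Three questions remain open. We do not know the exact optimum of Theorem 1 for non-integer ratios. The additive term of Theorem 3 dominates when $k=o(\ln n)$, and it would be useful to remove it. Finally, when valid checkpoints must be located through costly verifications, retention and search should be optimized together.
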